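\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{One short proof for three characterizations of\\ highway tolls with grouped users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the users of a highway bargain in groups, its fixed cost can be shared by means of a value for cooperative games with a priori unions. G\'omez-Rodr\'iguez, Davila-Pena and Casas-M\'endez characterized three such values on generalized highway problems: the Owen value, the coalitional Tijs value, and the Shapley-Tijs value. This paper gives one short proof of the three theorems, with the same axioms and on the same domain. If two efficient solutions differ, their difference has opposite signs at two unions or at two agents of one union. Each list of axioms then removes a section without changing the payment of one of the two, so no smallest counterexample exists. That the values satisfy the axioms is proved directly from their definitions.
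\end{abstract}

\section{Introduction}

This paper concerns the division of the fixed cost of a highway among users who are organized in groups. Its purpose is to simplify the proofs of the axiomatic characterizations that \citet{GDC2024} obtained for this problem.

The model has its roots in airport games, for which \citet{LO1973} computed the value of \citet{Shapley1953}. \citet{VNG1997} grouped the aircraft into airlines and applied the value of \citet{Owen1977}, and \citet{CGNV2003} did the same with their coalitional extension of the value of \citet{Tijs1981}. Highway games, in which a trip may start at any section, are due to \citet{Mosquera2007} and \citet{KMZ2013}. \citet{SZ2017} allowed arbitrary sets of sections and axiomatized the core, the prenucleolus, and the Shapley value. More recent work treats the different question of dividing toll revenue among the sections \citep{WBE2024,SCS2025,ShanChu2026}.

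\citet{GDC2024} added a priori unions to the model of \citet{SZ2017}. Their Theorems 3.1--3.3 characterize the Owen value, the coalitional Tijs value, and a hybrid of the two, the Shapley-Tijs value. Theirs are the only earlier proofs that we know of, and they establish uniqueness separately for each value. The first theorem uses an induction on the number of sections, with a case analysis of agents and unions. The second solves for proportionality constants in two stages. The third combines another induction (their Lemma 3.1) with another such computation. Existence rests on formulas deduced from Owen's axiomatization, from Mosquera's expression for the Tijs value, and from the covariance of the coalitional Tijs value under strategic equivalence.

Our contribution is to replace all these uniqueness arguments by one. We compare two solutions at just two agents, or two unions, where their difference has opposite signs. Equal treatment and proportionality then play the same role: each yields a section that one of the two does not use. Independence and covariance also play the same role: each allows that section to be removed. No payment is computed and no base case is needed. The existence proof is shortened too, since one lemma covers every stage at which the Tijs value is applied. It uses none of the three external results just listed.

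Several ingredients are borrowed. The theorems and the formulas for the values belong to \citet{GDC2024}, whose axioms adapt those of \citet{SZ2017}, \citet{Tijs1987}, and \citet{CGNV2003}. Restricting a problem to the sections of one user is the step of their induction, so for the Owen value alone our argument is a condensed form of theirs. That style of induction goes back at least to \citet{Young1985}. The random-order description of the Owen value is from \citet{Owen1977}, and the equality of lower payoffs and stand-alone costs is the semiconvexity property of \citet{DT1985}.

Section~\ref{sec:prel} sets out the model, with two conventions for degenerate cases that the original statements leave implicit. Section~\ref{sec:main} describes the three values and proves their characterizations. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We recall the model and introduce a notation that treats agents and unions alike.

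\subsection{Cost games and generalized highway problems}

A \emph{cost game} $(N,c)$ consists of a finite set $N$ and a function $c\colon 2^N\to\mathbb{R}$ with $c(\emptyset)=0$. The \emph{utopia payoff} and the \emph{lower payoff} of $i\in N$ are
\begin{equation}\label{eq:um}
u_i=c(N)-c(N\setminus\{i\}),\qquad
m_i=\min_{S\ni i}\Big\{c(S)-\sum_{j\in S\setminus\{i\}}u_j\Big\}.
\end{equation}
The \emph{Tijs value} $\tau(N,c)$, when it exists, is the vector $u+\lambda(m-u)$, $\lambda\in[0,1]$, whose coordinates add up to $c(N)$.

\begin{definition}[\citealp{SZ2017}]
A \emph{generalized highway problem} $\Gamma=(N,K,C,T)$ has a finite set $N$ of agents and a finite nonempty ordered set $K$ of sections. Section $t$ costs $C(t)\ge0$, agent $i$ uses a nonempty set $T(i)\subseteq K$, and every section has a user.
\end{definition}

We write $C(L)=\sum_{t\in L}C(t)$ and $T(S)=\bigcup_{i\in S}T(i)$. The associated cost game is $c(S)=C(T(S))$.

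\subsection{Games and problems with a priori unions}

Let $P=\{P_a\}_{a\in M}$ be a partition of $N$ into \emph{unions}. The \emph{quotient game} $(M,c_P)$ is given by $c_P(H)=c(\bigcup_{a\in H}P_a)$.

Order the unions, and the agents inside each union, uniformly and independently at random, and let the agents arrive union by union. The \emph{Owen value} $\Psi_i$ is the expectation of $c(S\cup\{i\})-c(S)$, where $S$ is the set of agents who arrive before $i$.

For $i\in P_a$, let $m_i^P$ be the minimum in \eqref{eq:um} taken only over coalitions made up of a subset of $P_a$ and some (possibly no) other complete unions. The \emph{coalitional Tijs value} is $\mathcal{T}_i=u_i+\lambda_a(m_i^P-u_i)$, with $\lambda_a\in[0,1]$ chosen so that $\sum_{i\in P_a}\mathcal{T}_i=\tau_a(M,c_P)$.

From now on, a \emph{problem} is a pair $G=(\Gamma,P)$, and $\mathcal{HE}^*$ is the class of all problems. A \emph{solution} $\sigma$ assigns a vector $\sigma(G)\in\mathbb{R}^N$ to each of them. We omit $G$ when it is clear.

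\begin{definition}
A \emph{payer} is an agent or a union; these are the two \emph{levels}. For a union $a$, put $T(a)=T(P_a)$ and $\sigma_a=\sum_{i\in P_a}\sigma_i$. The \emph{peer groups} are the sets $P_a$ at the level of agents and the single set $M$ at the level of unions. Members of the same peer group are \emph{peers}.

A section $t\in T(x)$ is \emph{exclusive} to the payer $x$ if no other payer of the same level uses it. We write $e_x$ for the total cost of the sections exclusive to $x$, and $s_x=C(T(x))-e_x\ge0$ for the cost of its shared sections.
\end{definition}

The exclusive sections of different payers of one level are disjoint, and a section exclusive to an agent is exclusive to that agent's union. Hence
\begin{equation}\label{eq:bounds}
\sum_{a\in M}e_a\le C(K)\le\sum_{a\in M}(e_a+s_a),
\qquad
\sum_{i\in P_a}e_i\le e_a\le e_a+s_a\le\sum_{i\in P_a}(e_i+s_i).
\end{equation}

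For $\emptyset\ne L\subseteq K$, the \emph{restriction} $G|_L$ keeps the sections of $L$ with their costs, replaces each $T(i)$ by $T(i)\cap L$, and drops the agents and unions left without sections. The others keep their names. Thus $(G|_L)|_{L'}=G|_{L'}$ for $\emptyset\neq L'\subseteq L$.

Our two conventions are that a dropped payer $x$ has $\sigma_x=e_x=s_x=0$, and that $0/0=0$ in \eqref{eq:ST} below.

\section{Main results}\label{sec:main}

We first derive from the definitions what we need to know about each value, and then prove the three characterizations together.

\subsection{Owen value}

Let $\mathscr{A}_t$ be the set of unions that use section $t$, and $N_t^a$ the set of its users in $P_a$.

\begin{proposition}\label{prop:owen}
For every problem, every $a\in M$, and every $i\in P_a$,
\[
\Psi_i=\sum_{t\in T(i)}\frac{C(t)}{|\mathscr{A}_t|\,|N_t^a|},
\qquad
\Psi_a=\sum_{t\in T(a)}\frac{C(t)}{|\mathscr{A}_t|}.
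\]
\end{proposition}

\begin{proof}
In any order of arrival, each section is paid for by its first user. Agent $i$ is the first user of $t\in T(i)$ exactly when $a$ is first in $\mathscr{A}_t$ and $i$ is first in $N_t^a$. This gives the first formula, and summing over $P_a$ gives the second.
\end{proof}

\subsection{Coalitional Tijs value}

For this value we need only the shape of the payments.

\begin{definition}
A solution $\sigma$ has \emph{Tijs form} at a level if, for every problem and every peer group $F$ of that level, there is $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:form}
\sigma_x=e_x+\lambda s_x\qquad\text{for all }x\in F.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:tijs}
The coalitional Tijs value exists for every problem and has Tijs form at both levels.
\end{proposition}

\begin{proof}
In both $(N,c)$ and $(M,c_P)$, a coalition pays for the sections that its members use, so $u_x=e_x$. A coalition $S\ni x$ uses $T(x)$ and the exclusive sections of each of its other members, and these sets are disjoint. The expression minimized in \eqref{eq:um} is therefore at least $C(T(x))$, with equality at $S=\{x\}$. Hence $m_a=e_a+s_a$ and $m_i^P=e_i+s_i$, and the definitions become
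\[
\tau_a(M,c_P)=e_a+\lambda s_a,\qquad \mathcal{T}_i=e_i+\lambda_as_i.
\]
By \eqref{eq:bounds}, first $\lambda$ and then each $\lambda_a$ can be chosen in $[0,1]$ to give the required totals.
\end{proof}

\subsection{Shapley-Tijs value}

\begin{definition}[\citealp{GDC2024}]
The \emph{Shapley-Tijs value} charges each $i\in P_a$ the amount
\begin{equation}\label{eq:ST}
\Lambda_i=e_i+\Big(\Psi_a-\sum_{j\in P_a}e_j\Big)\frac{s_i}{\sum_{j\in P_a}s_j}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:ST}
The Shapley-Tijs value has Tijs form for agents, and $\Lambda_a=\Psi_a$ for every union $a$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:owen} gives $e_a\le\Psi_a\le e_a+s_a$. By \eqref{eq:bounds}, the parenthesis in \eqref{eq:ST} lies between $0$ and $\sum_{j\in P_a}s_j$. Both claims follow, also when this sum is zero.
\end{proof}

\subsection{Characterization of the three values}

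Apart from Pareto optimality, the axioms of \citet{GDC2024} come in pairs. We state each pair once. The first abbreviation names the version for agents and the second the version for unions.

\begin{definition}
The following properties of a solution $\sigma$ refer to all problems $G,G'\in\mathcal{HE}^*$.
\begin{itemize}
\item \textbf{Pareto optimality} (PO): $\sum_{i\in N}\sigma_i(G)=C(K)$.

\item \textbf{Equal treatment} (ETPA, ETPU): If $x$ and $y$ are peers and $T(x)=T(y)$, then $\sigma_x(G)=\sigma_y(G)$.

\item \textbf{Independence of outside changes} (IIOC, CIOC): If $x$ is a payer in both $G$ and $G'$, and $G|_{T(x)}=G'|_{T'(x)}$, then $\sigma_x(G)=\sigma_x(G')$.

\item \textbf{Proportionality in shared sections} (PSSA, PSSU): If no member of a peer group $F$ has an exclusive section, there is $\kappa\ge0$ with $\sigma_x(G)=\kappa s_x$ for all $x\in F$.

\item \textbf{Covariance under a prolongation for exclusive use} (CPEA, CPEU): If $t$ is exclusive to $z$ and $K\ne\{t\}$, then $\sigma_z(G)=\sigma_z(G|_{K\setminus\{t\}})+C(t)$, and $\sigma_x(G)=\sigma_x(G|_{K\setminus\{t\}})$ for every other payer $x$ of the same level.
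\end{itemize}
\end{definition}

The next lemma is used only for existence.

\begin{lemma}\label{lem:form}
Let $\sigma$ be a solution on $\mathcal{HE}^*$.
\begin{enumerate}
\item[(i)] If $\sigma$ has Tijs form for unions and satisfies (PO), then it satisfies (PSSU) and (CPEU).
\item[(ii)] If $\sigma$ has Tijs form for agents and satisfies (CPEU), then it satisfies (PSSA) and (CPEA).
\end{enumerate}
\end{lemma}

\begin{proof}
Proportionality is \eqref{eq:form} with all $e_x=0$. For covariance, delete a section $t$ exclusive to $z$, and consider the level of $z$. The number $e_z$ falls by $C(t)$, while every other $e_x$ and every $s_x$ is unchanged. The total payment of the peer group of $z$ also falls by $C(t)$, and that of any other peer group is unchanged: this is (PO) in case (i) and (CPEU) in case (ii). So, in each peer group, the numbers $\sigma_x-e_x=\lambda s_x$ keep their sum. As the $s_x$ are nonnegative and unchanged, each of these numbers is unchanged. Thus $\sigma_x$ changes exactly as $e_x$ does.
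\end{proof}

\begin{theorem}[\citealp{GDC2024}, Theorems 3.1--3.3]\label{thm:main}
On $\mathcal{HE}^*$, a solution satisfies
\begin{enumerate}
\item[(a)] (PO), (ETPA), (ETPU), and (IIOC) if and only if it is the Owen value;
\item[(b)] (PO), (PSSA), (PSSU), (CPEA), and (CPEU) if and only if it is the coalitional Tijs value;
\item[(c)] (PO), (ETPU), (CIOC), (PSSA), and (CPEA) if and only if it is the Shapley-Tijs value.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} The formulas of Proposition~\ref{prop:owen} show that $\Psi$ satisfies (PO), (ETPA), and (ETPU). They also give (IIOC), (CIOC), and (CPEU), because a restriction does not alter $C(t)$, $\mathscr{A}_t$, or $N_t^a$ for the sections that it keeps. By Proposition~\ref{prop:ST}, $\Lambda$ inherits (PO), (ETPU), (CIOC), and (CPEU) from $\Psi$, and Lemma~\ref{lem:form}(ii) gives it (PSSA) and (CPEA). Finally, $\mathcal{T}$ satisfies (PO) by definition, so Proposition~\ref{prop:tijs} lets us apply part (i) of the lemma and then part (ii).

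\medskip
\emph{Uniqueness.} Independence at the level of $x$ gives
\begin{equation}\label{eq:local}
\sigma_x(G)=\sigma_x(G|_{T(x)}).
\end{equation}
Under (IIOC) this holds for a union $a$ as well, since $G$ and $G|_{T(a)}$ have the same restriction to $T(i)$ for each $i\in P_a$. Thus each list provides, at each level, either equal treatment and \eqref{eq:local}, or proportionality and covariance (see Table~\ref{tab:axioms}).

Let $d$ be the difference of two solutions that satisfy the same list. Suppose that $d(G)\ne0$, where $G$ has as few sections as possible. Then there are peers $x,y$ with
\begin{equation}\label{eq:signs}
d_x(G)>0>d_y(G).
\end{equation}
Indeed, the numbers $d_a(G)$ sum to zero by (PO). If they are not all zero, two unions satisfy \eqref{eq:signs}. If they are, take two agents of a union on which $d(G)$ does not vanish identically. Now use the axioms at the level of $x$ and $y$.
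\begin{enumerate}
\item \emph{Equal treatment and \eqref{eq:local}.} By \eqref{eq:signs} and equal treatment, $T(x)\ne T(y)$. So some $w\in\{x,y\}$ has $T(w)\ne K$. Put $L=T(w)$.

\item \emph{Proportionality and covariance.} Some section $t$ is exclusive at this level, since otherwise $(d_x(G),d_y(G))$ would be a multiple of the nonnegative vector $(s_x,s_y)$, contrary to \eqref{eq:signs}. Being exclusive, $t$ is not used by some $w\in\{x,y\}$. Put $L=K\setminus\{t\}$.
\end{enumerate}
In both cases $\emptyset\ne T(w)\subseteq L\subsetneq K$, and \eqref{eq:local} or covariance gives $d_w(G|_L)=d_w(G)\ne0$. This contradicts the choice of $G$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Value & Two unions & Two agents of one union\\
\midrule
$\Psi$ & Case 1: (ETPU), (IIOC) & Case 1: (ETPA), (IIOC)\\
$\mathcal{T}$ & Case 2: (PSSU), (CPEU) & Case 2: (PSSA), (CPEA)\\
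$\Lambda$ & Case 1: (ETPU), (CIOC) & Case 2: (PSSA), (CPEA)\\
\bottomrule
\end{tabular}
\caption{The axioms that rule out \eqref{eq:signs} in a smallest counterexample.}
\label{tab:axioms}
\end{table}

\begin{remark}\label{rem:domains}
The uniqueness proof involves only $G$ and its restrictions. Theorem~\ref{thm:main} therefore holds on every subclass of $\mathcal{HE}^*$ that is closed under restriction, with the axioms imposed only within that subclass. Examples are the highway problems, where each $T(i)$ is an interval of $K$, and the airport problems, where it is an initial interval.
\end{remark}

\section{Conclusions}\label{sec:concl}

The three characterizations of \citet{GDC2024} hold for a common reason. Efficiency turns any disagreement between two solutions into a pair of peers with differences of opposite signs, and the remaining axioms carry one of those differences to a highway with fewer sections. Existence requires only the first-user description of the Owen value and the form $e_x+\lambda s_x$ of the Tijs payments. We have not revisited the other contributions of that paper, namely the logical independence of the axioms, the effect of alliances, and the application to the AP-9 highway.

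\begin{thebibliography}{99}

\bibitem[Casas-M\'endez et~al.(2003)]{CGNV2003}
Casas-M\'endez, B., Garc\'ia-Jurado, I., van den Nouweland, A., \& V\'azquez-Brage, M. (2003). An extension of the $\tau$-value to games with coalition structures. \emph{European Journal of Operational Research}, 148, 494--513.

\bibitem[Driessen and Tijs(1985)]{DT1985}
Driessen, T. S. H., \& Tijs, S. H. (1985). The $\tau$-value, the core and semiconvex games. \emph{International Journal of Game Theory}, 14, 229--247.

\bibitem[G\'omez-Rodr\'iguez et~al.(2024)]{GDC2024}
G\'omez-Rodr\'iguez, M., Davila-Pena, L., \& Casas-M\'endez, B. (2024). Cost allocation problems on highways with grouped users. \emph{European Journal of Operational Research}, 316, 667--679. Results are numbered as in arXiv:2304.10002.

\bibitem[Kuipers et~al.(2013)]{KMZ2013}
Kuipers, J., Mosquera, M. A., \& Zarzuelo, J. M. (2013). Sharing costs in highways: A game theoretic approach. \emph{European Journal of Operational Research}, 228, 158--168.

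\bibitem[Littlechild and Owen(1973)]{LO1973}
Littlechild, S. C., \& Owen, G. (1973). A simple expression for the Shapley value in a special case. \emph{Management Science}, 20, 370--372.

\bibitem[Mosquera(2007)]{Mosquera2007}
Mosquera, M. A. (2007). \emph{Essays on operations research games and cautious behavior}. Ph.D. thesis, Universidade de Santiago de Compostela.

\bibitem[Owen(1977)]{Owen1977}
Owen, G. (1977). Values of games with a priori unions. In R. Henn \& O. Moeschlin (Eds.), \emph{Mathematical Economics and Game Theory} (pp. 76--88). Springer.

\bibitem[Shan and Chu(2026)]{ShanChu2026}
Shan, E., \& Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.

\bibitem[Shapley(1953)]{Shapley1953}
Shapley, L. S. (1953). A value for $n$-person games. In H. W. Kuhn \& A. W. Tucker (Eds.), \emph{Contributions to the Theory of Games II} (pp. 307--317). Princeton University Press.

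\bibitem[Soto-Rodr\'iguez et~al.(2025)]{SCS2025}
Soto-Rodr\'iguez, P., Casas-M\'endez, B., \& Saavedra-Nieves, A. (2025). Highway toll allocation problem revisited: new methods and characterizations. arXiv:2506.22475.

\bibitem[Sudh\"olter and Zarzuelo(2017)]{SZ2017}
Sudh\"olter, P., \& Zarzuelo, J. M. (2017). Characterizations of highway toll pricing methods. \emph{European Journal of Operational Research}, 260, 161--170.

\bibitem[Tijs(1981)]{Tijs1981}
Tijs, S. H. (1981). Bounds for the core and the $\tau$-value. In O. Moeschlin \& D. Pallaschke (Eds.), \emph{Game Theory and Mathematical Economics} (pp. 123--132). North-Holland.

\bibitem[Tijs(1987)]{Tijs1987}
Tijs, S. H. (1987). An axiomatization of the $\tau$-value. \emph{Mathematical Social Sciences}, 13, 177--181.

\bibitem[V\'azquez-Brage et~al.(1997)]{VNG1997}
V\'azquez-Brage, M., van den Nouweland, A., \& Garc\'ia-Jurado, I. (1997). Owen's coalitional value and aircraft landing fees. \emph{Mathematical Social Sciences}, 34, 273--286.

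\bibitem[Wu et~al.(2024)]{WBE2024}
Wu, H., van den Brink, R., \& Est\'evez-Fern\'andez, A. (2024). Highway toll allocation. \emph{Transportation Research Part B: Methodological}, 180.

\bibitem[Young(1985)]{Young1985}
Young, H. P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory}, 14, 65--72.

\end{thebibliography}

\end{document}
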